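# Converses to Error Forgetting of Bregman Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Yin and Osher showed that Bregman iteration for minimizing a polyhedral function $J(x)$ subject to $Ax=b$ forgets the errors made in its subproblems. They stated without proof that only polyhedral functions have this property. We ask which convex functions have it. Let $J$ be finite and convex, let $A$ have full row rank, let the subproblems be solvable, and let $v(b)$ be the optimal value. Small errors at a solution are always forgotten in one step if and only if $v$ is locally polyhedral. If they are always forgotten in finitely many steps, then $v$ is a maximum of countably many affine functions, and of finitely many when $J$ is semialgebraic. A norm is polyhedral as soon as the exact iteration terminates on all problems with two constraints. For general convex functions this converse fails. In every dimension $n\ge2$, there is a $J$, not locally polyhedral, whose iteration terminates and forgets small errors in two steps for every $A$ and $b$. Finally, for $A=I$, a maximal monotone operator that always forgets small errors must be a subdifferential.

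**Keywords** Bregman iteration · augmented Lagrangian method · error forgetting · finite termination · polyhedral function

## 1 Introduction

This article concerns the convex problem
$$\min_{x\in\mathbb R^n}\{J(x):Ax=b\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$, and its inexact Bregman iteration
$$\hat x^k\in\arg\min_x\ J(x)+\tfrac12\|Ax-\bar b^k\|^2,\qquad \bar x^k=\hat x^k+w^k,\tag{2a}$$
$$\bar b^{k+1}=b+\bar b^k-A\bar x^k.\tag{2b}$$
The standard start is $\bar b^1=b$, and $w^k$ is the error of the subproblem solver.

For polyhedral $J$, Yin and Osher [1] bound the distance from $\bar x^{k+1}$ to the solution set by $\|w^{k+1}-w^k\|$, provided that the iterates and errors respect the optimal face. Older errors leave no trace in the bound. Their abstract calls this property unique to polyhedral functions, but their proofs go in one direction only. We study the other direction: *what does error forgetting imply about $J$?*

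A converse has to allow all small errors, since for strictly convex $J$ no nonzero error respects the face. Moreover, the residuals $A\bar x^k-b$ depend on $J$ only through the value function
$$v(b)=\inf\{J(x):Ax=b\},$$
which equals $J$ when $A=I$. Under Assumption 1 below, the answer depends on how quickly errors must be forgotten.

1. Forgetting in one step, for all $b$, is equivalent to local polyhedrality of $v$ (Theorem 1).
2. If the set of Lagrange multipliers is a polytope, or the multiplier lies in its relative interior, a small error is forgotten either at once or never (Theorem 2). As a result, forgetting in finitely many steps for all $b$ forces $v$ to consist of countably many affine pieces (Theorem 3).
3. Among norms, finite termination on all problems with two constraints characterizes the polyhedral ones (Theorem 4).
4. Among convex functions, neither finite termination nor forgetting in two steps implies local polyhedrality, even when required for all $A$ and $b$ (Theorem 5).

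We also show that forgetting forces a monotone inclusion with $A=I$ to be a minimization problem (Theorem 6).

### 1.1 Background

Bregman iteration was introduced in [2] and identified with the augmented Lagrangian method in [3]. It is the proximal point method applied to the dual of (1). Its finite termination on polyhedral problems goes back to Polyak and Tretyakov [4], Bertsekas [5] and Rockafellar [6]. Luque [7] related its speed to growth conditions, and Ferris [8] proved termination at weak sharp minima; see also [9].

Theorem 1 combines this theory with an argument of Klee [10]. The other theorems concern termination after more than one step, which need not imply weak sharpness. We know of no earlier converse that derives the structure of $J$ from such termination. The closest results to Theorem 6 are [11, 12], which show that monotone fields with finitely many values are gradients.

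### 1.2 Organization

Subsections 2.1–2.3 give the definitions, an example and the known results that we use. Subsections 2.4–2.6 prove the converses, Subsection 2.7 constructs the counterexamples, and Subsection 2.8 treats monotone operators. Section 3 concludes.

## 2 Main Results

### 2.1 Notation

**Assumption 1** *The function $J:\mathbb R^n\to\mathbb R$ is convex, $A$ has full row rank, and the subproblem in (2a) has a minimizer for every input.*

This assumption is in force until Subsection 2.8. The rank condition loses nothing for feasible $b$, since the iteration takes place in the range of $A$.

We write $\iota_C$, $\sigma_C$, $P_C$ and $\operatorname{ri}C$ for the indicator function, support function, projection and relative interior of a convex set $C$. A function is *polyhedral* if its epigraph is a polyhedron. It is *locally polyhedral* if it agrees with a polyhedral function near each point.

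The function $v$ is finite and convex, and $v^*=J^*\circ A^\top$. Moreover, $A\hat x^k=\operatorname{prox}_v(\bar b^k)$ and $J(\hat x^k)=v(A\hat x^k)$. With $R=\operatorname{prox}_{v^*}=I-\operatorname{prox}_v$, iteration (2) reads
$$\bar b^{k+1}=b+R(\bar b^k)-Aw^k.$$

A *state* is a pair $(b,y)$ with $y\in\partial v(b)$. The vectors $y$ are the Lagrange multipliers of (1), and the vectors $b+y$ are the fixed points of the exact iteration. To a state we attach
$$g(u)=v^*(y+u)-v^*(y)-\langle b,u\rangle.$$
This is a *gap function*, by which we mean a closed convex function $g\ge0$ with $g(0)=0$. For any gap function put
$$G=\operatorname{prox}_g,\qquad Z=\{g=0\},\qquad\delta(u)=\operatorname{dist}(u,Z).$$
At a state, $Z=\partial v(b)-y$, and $u^k=\bar b^k-b-y$ satisfies
$$u^{k+1}=G(u^k)-Aw^k,\qquad A\hat x^k-b=u^k-G(u^k).\tag{3}$$
So $\hat x^k$ solves (1) exactly when $u^k\in Z$. A single error $w$, made at the fixed point, produces the orbit of $u=-Aw$ under $G$. Since $A$ is onto, every small $u$ comes from a small $w$.

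**Definition 1** An error $u$ is *forgotten in $N$ steps* if $G^N(u)\in Z$. A state has *memory at most $N$* if all sufficiently small errors are forgotten in $N$ steps. It is *forgetting* if each sufficiently small error is forgotten in some number of steps, which may depend on the error.

*Remark 1* Memory at most $N$ is equivalent to the bound
$$\|A\bar x^{k+N}-b\|\le\sum_{j=k}^{k+N}\|Aw^j\|\quad\text{whenever $u^k$ is sufficiently small.}$$
Indeed, $u^{k+N}$ lies within $\sum_{j=k}^{k+N-1}\|Aw^j\|$ of $G^N(u^k)$, and $I-G$ is nonexpansive and vanishes on $Z$. Conversely, set $w^k=\dots=w^{k+N}=0$. Thus memory one says, as in [1], that the last two errors control the current accuracy.

### 2.2 A Motivating Example

Let $A=I$ and $b=(1,0)$. For both $J=\|\cdot\|_1$ and $J=\|\cdot\|_2$, exact iteration gives $\bar b^2=(2,0)$ and $\hat x^2=b$. Now commit one small error $w^2=(\varepsilon,\varepsilon)$ and continue exactly.

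For the $\ell_1$ norm, $\bar x^3=(1-\varepsilon,0)$ and $\bar x^4=b$. For the $\ell_2$ norm, $\bar b^{k+1}=b+\bar b^k/\|\bar b^k\|$ for $k\ge3$. The angle between $\bar b^k$ and $b$ is halved at each step, and the solution is never reached again. Theorem 2 shows that these are the only two behaviors at a large class of states, and Theorem 5 exhibits a third.

### 2.3 Related Existing Results

We use the following facts.

- Proximal maps, and resolvents of maximal monotone operators, are firmly nonexpansive. In $\mathbb R^m$, the iterates of a proximal map converge to a minimizer if one exists [6].
- A nonexpansive gradient of a convex function is a proximal map (Moreau [13]).
- A compact convex set in $\mathbb R^n$, $n\ge2$, is a polytope if all its images under linear maps onto $\mathbb R^2$ are polygons (Klee [10]).
- Every polyhedral gap function satisfies, for some $c>0$,
$$g(u)\ge c\,\delta(u)\quad\text{for all $u$ near }0\tag{S}$$
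(Hoffman [14]).

By the first fact, if all states $(b,y)$ with a given $b$ are forgetting, then the exact iteration terminates from every start.

For $u'=G(u)$, firm nonexpansiveness and $u-u'\in\partial g(u')$ give
$$\|u'\|\le\|u\|,\qquad\|u-u'\|\le\delta(u)\le\|u\|,\qquad g(u')\le\|u-u'\|\,\delta(u').\tag{4}$$
The next lemma is a local form of the known relation between weak sharpness and one-step termination [8, 9].

**Lemma 1** *A state has memory at most one if and only if (S) holds.*

*Proof* Under (S), (4) gives $c\,\delta(u')\le\|u\|\delta(u')$, so $u'\in Z$ for small $u$.

Conversely, let $G$ map the closed ball of radius $2c$ into $Z$. Then $G=P_Z$ on this ball. Take $u\notin Z$ with $\|u\|\le c$, and put $z=P_Z(u)$ and $e=(u-z)/\delta(u)$. Then $G(z+ce)=z$, so $ce\in\partial g(z)$ and $g(u)\ge c\,\delta(u)$. □

### 2.4 Forgetting in One Step

**Theorem 1** *All states have memory at most one if and only if $v$ is locally polyhedral.*

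*Proof* Fix $b$. Put $Y=\partial v(b)$, which is compact, and
$$\phi(y)=v^*(y)-\langle b,y\rangle+v(b).$$
The gap function at $(b,y)$ is $\phi(y+\cdot)$. By Lemma 1 and compactness, all these states have memory at most one exactly when $\phi\ge c\operatorname{dist}(\cdot,Y)$ near $Y$ for some $c>0$. By convexity, this inequality then holds everywhere.

We always have $\phi\le\iota_Y$ and $\phi^*(p)=v(b+p)-v(b)$. Taking conjugates, the inequality is therefore equivalent to
$$v(b+p)=v(b)+\sigma_Y(p)\quad\text{for }\|p\|\le c.\tag{5}$$
A locally polyhedral $v$ satisfies (5) at every $b$.

Conversely, suppose that (5) holds at every $b$. Following [10], take a cube $Q$ and consider
$$E=\{(b,\zeta):b\in Q,\ v(b)\le\zeta\le1+\max_Qv\}.$$
Near each $e\in E$, the set $E$ coincides with a cone with apex $e$. So $e$ has a neighborhood that contains no extreme point other than possibly $e$. By compactness, $E$ has finitely many extreme points and is a polytope. □

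### 2.5 Forgetting at Once or Never

**Theorem 2** *Let $(b,y)$ be a state such that $\partial v(b)$ is a polytope or $y\in\operatorname{ri}\partial v(b)$. Then every sufficiently small error is either forgotten in one step or never forgotten.*

*Proof* The map $\partial g$ is constant on every relatively open convex subset of $Z$. Indeed, a subgradient at one point of such a set is orthogonal to the set, and hence is a subgradient at its other points. Under either hypothesis, $\partial g$ therefore takes only finitely many values on $Z$ near $0$.

Let $D$ be one of these values. The unit vectors $p/\|p\|$ with $p\in D\setminus\{0\}$ have compact closure. Each vector in this closure has a positive inner product with some element of $D$. Since $\sigma_D$ is lower semicontinuous, there is $c>0$ such that
$$\sigma_D(p)\ge c\|p\|\quad\text{for all }p\in D.$$
Choose one $c$ for all the values $D$.

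Let $u$ be small and put $u_j=G^j(u)$. Suppose that this orbit first enters $Z$ at an index $N\ge2$. Then $p=u_{N-1}-u_N$ is a nonzero element of $D=\partial g(u_N)$. The subgradient inequalities at $u_N$ and $u_{N-1}$, together with (4), give
$$c\|p\|\le\sigma_D(p)\le g(u_{N-1})\le\langle u_{N-2}-u_{N-1},p\rangle\le\|u\|\,\|p\|.$$
This is impossible when $\|u\|<c$. □

**Corollary 1** *Suppose that $m=1$, or that $m=2$ and $J$ is a norm. If all states are forgetting, then $v$ is locally polyhedral.*

*Proof* The set $\partial v(b)$ is a point or a segment, except when $J$ is a norm and $b=0$. In that case $g$ is an indicator function, so (S) holds. Apply Theorems 2 and 1. □

Let $\Omega$ be the set of all $b$ for which some state $(b,y)$ with $y\in\operatorname{ri}\partial v(b)$ is forgetting.

**Theorem 3** *The set $\Omega$ is covered by countably many relatively open convex sets, on each of which $v$ is affine. If $\Omega=\mathbb R^m$, then $v$ is the maximum, attained at every point, of countably many affine functions. If, in addition, $J$ is semialgebraic, then $v$ is polyhedral.*

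*Proof* For $d\in\mathbb Q^m$, put
$$\Gamma_d=\partial v^*(R(d)),\qquad \ell_d=\langle R(d),\cdot\rangle-v^*(R(d)).$$
Then $v\ge\ell_d$, with equality on the convex set $\Gamma_d$.

Let $(b,y)$ be forgetting, with $y\in\operatorname{ri}\partial v(b)$. Near $0$, the set $Z$ coincides with a subspace $L$. By Theorem 2, $G=P_L$ near $0$. Hence $\partial g(0)$, which lies in $L^\perp$, contains a neighborhood of $0$ in $L^\perp$. This says that $b\in\operatorname{ri}\partial v^*(y)$.

The map $R$ sends a neighborhood of $b+y$ into $\operatorname{ri}\partial v(b)$, where $\partial v^*$ is constant. For a rational $d$ in this neighborhood we obtain $b\in\operatorname{ri}\Gamma_d$. This proves the first two assertions.

If $\Omega=\mathbb R^m$, every gradient of $v$ is one of the vectors $R(d)$. If $J$ is semialgebraic, so is the set of gradients of $v$, by the Tarski–Seidenberg theorem. Being countable, this set is finite. Thus $v$ equals the maximum of finitely many $\ell_d$ on its dense set of differentiability points, and hence everywhere. □

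The conclusion can be transferred from $v$ to $J$ at uniquely recovered signals.

**Corollary 2** *Fix $J$ and $A$. Consider all $x$ such that $Ax\in\Omega$ and $x$ is the unique solution of (1) for $b=Ax$. Among these $x$, the set $\partial J(x)$ takes only countably many values.*

*Proof* Let $x\ne x'$ be two such points, with $b=Ax$ and $b'=Ax'$ in the same set $\operatorname{ri}\Gamma_d$. Write $b=\theta b'+(1-\theta)b''$ with $0<\theta<1$ and $b''\in\Gamma_d$. Let $x''$ solve (1) for $b''$; a solution exists because $b''=\operatorname{prox}_v(b''+y'')$ for $y''\in\partial v(b'')$.

Since $v$ is affine on $\Gamma_d$, the point $\theta x'+(1-\theta)x''$ solves (1) for $b$. It therefore equals $x$, and $J(x)=\theta J(x')+(1-\theta)J(x'')$. It follows that $\partial J(x)\subset\partial J(x')$. Equality holds by symmetry. □

*Remark 2* For the nuclear norm, $\partial J(x)$ determines the factor $UV^\top$ of the compact singular value decomposition $x=U\Sigma V^\top$. For the group $\ell_1$ norm, it determines the directions of the nonzero blocks. Fix any $A$, and draw $x$ so that these data have a distribution without atoms. Then, almost surely, either $x$ is not uniquely recovered, or there are arbitrarily small errors that are never forgotten.

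### 2.6 Norms and Two Constraints

For norms, the exact iteration from the standard start already detects polyhedrality.

**Theorem 4** *Let $J$ be a norm on $\mathbb R^n$, $n\ge2$. Then $J$ is polyhedral if and only if, for every $A\in\mathbb R^{2\times n}$ of rank two and every $b$, exact Bregman iteration from $\bar b^1=b$ solves (1) in finitely many steps.*

*Proof* If $J$ is polyhedral, so is $v$, and Theorem 1 gives termination.

Otherwise, Klee's theorem provides an $A$ that maps the unit ball of $J$ onto a set that is not a polygon. This set is the unit ball of $v$. So $v^*=\iota_C$, where the polar body $C$ is not a polygon and $0\in\operatorname{int}C$. The multipliers $y^k=R(\bar b^k)$ satisfy
$$y^k=P_C(y^{k-1}+b),\qquad y^0=0.$$
If $\hat x^k$ solves (1), then $y^k$ maximizes $\langle b,\cdot\rangle$ over $C$.

Choose extreme points $z_i\ne z$ of $C$ with $z_i\to z$ and $(z_i-z)/\|z_i-z\|\to e$. The line $z+\mathbb Re$ is a one-sided tangent of $C$, so it supports $C$. No point $z+te$ with $t>0$ belongs to $C$. Otherwise, for large $i$, the point $z_i$ would lie in the triangle with vertices $0,z,z+te$ without being a vertex, and would not be extreme.

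Replacing $A$ by $MA$ replaces $C$ by $M^{-\top}C$. We may thus assume that $z=(-1,1)$ and $e=(1,0)$. Take $b=(0,1)$. Every maximizer of $\langle b,\cdot\rangle$ over $C$ then has first coordinate at most $-1$.

We show by induction that $y^k_1>-1$ for all $k$. This holds for $k=0$. Put $\nu=y^{k-1}+b-y^k$, so that $y^k$ maximizes $\langle\nu,\cdot\rangle$ over $C$. Comparison with $y^{k-1}\in C$ gives $\nu_2=\langle\nu,b\rangle\ge\|\nu\|^2\ge0$.

Suppose that $y^k_1\le-1<y^{k-1}_1$. Then $\nu_1>0$ and $\langle\nu,z-y^k\rangle\ge0$. Also $\langle\nu,z_i-z\rangle>0$ for large $i$. This contradicts the maximality of $y^k$. Hence the iteration never terminates. □

One constraint would not suffice, since $v$ is then a multiple of $|b|$ for every norm.

### 2.7 Forgetting in Two Steps

We replace (S) by a weaker condition: for some $c>0$,
$$g(u)\ge c\,\delta(u)\max\Big\{\|u\|,\frac{\delta(u)}{\|u\|}\Big\}\quad\text{for all $u\ne0$ near }0.\tag{Q}$$
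Condition (S) implies (Q) because $\delta(u)\le\|u\|$. Both conditions depend only on $g$ near $0$. Both are preserved by invertible linear changes of variable, which change $\delta(u)$ and $\|u\|$ by bounded factors.

**Lemma 2** *(i) A state that satisfies (Q) has memory at most two.*

*(ii) Let $g$ satisfy (Q). Let $\tilde g(u,z)$ be a gap function that, near $0$, has zero set $Z\times\{0\}$ and satisfies $\tilde g(u,z)\ge c'\max\{g(u),\|z\|\}$ with $c'>0$. Then $\tilde g$ satisfies (Q).*

*Proof* (i) Put $u'=G(u)$, $u''=G(u')$ and $\eta=\|u\|/c$. Suppose that $u''\notin Z$, so that $u'\notin Z$ too. By (Q) at $u'$ and (4),
$$\|u'-u''\|\le\delta(u')\le\eta\|u'\|.$$
By (Q) at $u''$ and (4), $c\|u''\|\le\|u'-u''\|$. Together these give $c(1-\eta)\le\eta$, which fails for small $u$.

(ii) Let $U=(u,z)$ with $0<\|U\|\le1$, and let $\Delta=\operatorname{dist}(U,Z\times\{0\})$. If $\|z\|\ge\delta(u)$, then $\tilde g(U)\ge c'\Delta/2$, which suffices. Otherwise $\Delta\le2\delta(u)$ and $\|u\|\le\|U\|\le2\|u\|$, and the claim follows from (Q) for $g$. □

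Put $a_j=2^{-j}$ for $j\ge0$. For $\xi=(t,s)\in\mathbb R^2$, define
$$\psi(\xi)=\max\Big\{0,\ -t,\ \sup_ja_j(s-a_jt),\ \sup_ja_j(s+a_jt-a_j^2)\Big\}.\tag{6}$$
This is a finite gap function. Its zero set is
$$W=\{t\ge0,\ s\le-\alpha(t)\},\qquad\alpha(t)=\sup_ja_j(t-a_j).$$
Since $\alpha(0)=0$ and $0<\alpha(t)\le t^2/4$ for $t>0$, the set $W$ is not polyhedral near $0$.

The first family in (6) makes one proximal step land close to the tangent cone of $W$, and the second family makes the next step land in $W$. This matching of tangent cones is akin to tangential exposure [15]. We also need the positively homogeneous polyhedral functions
$$\psi_N(\xi)=\max\Big\{0,\ -t,\ \max_{j\le N}a_j(s-a_jt)\Big\}.$$

**Lemma 3** *(i) The function $\psi$ is polyhedral near every $\xi\ne0$.*

*(ii) It satisfies (Q).*

*(iii) Let $2\|\xi\|<a_N^2$. Then $0\le\psi(\xi)-\psi_N(\xi)\le a_N\|\xi\|$. If $\psi(\xi)>\psi_N(\xi)$, all subgradients of $\psi_N$ at $\xi$ have norm at most $2a_N$.*

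*Proof* (i) The terms with index $j$ tend to $0$ locally uniformly, which settles the case $\psi(\xi)>0$. If $\psi(\xi)=0$ and $\xi\ne0$, then $s<0$. All terms with large $j$ are then negative on a common neighborhood of $\xi$.

(ii) Let $\|\xi\|\le1$ and $\delta=\operatorname{dist}(\xi,W)>0$. If $t\le0$, then $\psi\ge|t|+s_+\ge\delta$. If $t>0$ and $s\ge2t$, then $\psi\ge s-t\ge\|\xi\|/3\ge\delta/3$.

In the remaining case, $t>0$ and $-\alpha(t)<s<2t$. Thus $t\le\|\xi\|\le3t$ and $\delta\le s+\alpha(t)$. An index $j$ that attains $\alpha(t)$ has $a_j\ge t/3$: this is clear for $j=0$, and follows by comparison with $j-1$ otherwise. The second family therefore gives
$$\psi\ge t\delta/3\ge\|\xi\|\delta/9.$$
If $s\le t^2$, then $\delta\le2t^2$, so $\delta^2/\|\xi\|\le2t\delta\le6\psi$. If $s>t^2$, then $\delta\le2s$. Choose $j$ with $s/(4t)<a_j\le s/(2t)$. The first family gives
$$\psi\ge\frac{s^2}{8t}\ge\frac{\delta^2}{32\|\xi\|}.$$
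So (Q) holds with $c=1/32$.

(iii) The terms of the second family with $j\le N$ are negative at $\xi$. If $\psi(\xi)>\psi_N(\xi)$, the value $\psi(\xi)$ is therefore attained at an index $j>N$. With $a=a_j\le a_N/2$,
$$0\le\psi_N(\xi)<\psi(\xi)\le a(s+a|t|)\le a_N\|\xi\|.\tag{7}$$
This proves the first assertion. It also forces $t>0$, since $\psi_N\ge|t|+s_+$ for $t\le0$.

Suppose that a term with index $i<N$ is active in $\psi_N$. Comparison with the term $i+1$ gives $a_it\le2s/3$. Hence $s>0$ and $\psi_N\ge a_is/3$. But $a\le a_i/4$, so $a(s+at)\le7a_is/24$, contradicting (7). Only the terms $0$ and $a_N(s-a_Nt)$ can be active, and their gradients have norm at most $2a_N$. □

**Theorem 5** *(i) For every $n\ge2$, there is a Lipschitz, coercive convex function $J$ on $\mathbb R^n$ that is not polyhedral in any neighborhood of $0$, and for which all states have memory at most two, for every $A$ of full row rank.*

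*(ii) There is a non-polyhedral norm on $\mathbb R^3$ for which all states have memory at most two, for every invertible $A$.*

*In both cases, the exact iteration terminates for every $b$ and every start.*

*Proof* (i) Write points of $\mathbb R^n$ as $(\xi,z)=(t,s,z)$ with $z\in\mathbb R^{n-2}$. Put
$$h(\xi,z)=\max\{\psi(\xi),\|z\|_\infty\},\qquad y_0=(0,\tfrac12,0),$$
$$J(x)=\max_{\|y\|_\infty\le1}\{\langle x,y\rangle-h(y-y_0)\}.$$
The function $J$ is Lipschitz and differs from $\|x\|_1$ by a bounded amount. The set $\partial J(0)$ is the part of $y_0+(W\times\{0\})$ in the cube. It is not a polytope, so $J$ is not polyhedral near $0$.

Let $V$ be the range of $A^\top$. Up to an invertible linear change of variable, $v^*$ is the restriction to $V$ of
$$J^*=h(\cdot-y_0)+\iota_{[-1,1]^n}.$$
By Lemma 2(i), it suffices to verify (Q) for all gap functions of this restriction. By Lemma 3(i), $J^*$ is polyhedral near every point except $y_0$. We may therefore assume that $y_0\in V$, so that $V$ contains the $s$-axis. What remains is to treat $h-\langle p,\cdot\rangle$ on $V$, where $p\in\partial(h|_V)(0)$.

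Suppose first that $V$ does not contain the $t$-axis. On $V$, the equation $z=0$ then implies $t=0$, so $|t|$ is bounded by a multiple of $\|z\|_\infty$. Hence
$$\max\{0,s-t,\|z\|_\infty\}\ge c(s_++|t|)\quad\text{on }V$$
for some $c>0$. The terms of (6) with index $j$ are at most $a_j(s_++|t|)$. All but finitely many are thus redundant, and $h|_V$ is polyhedral.

Otherwise $V=\mathbb R^2\times V'$ for a subspace $V'$. Write $p=(q,r)$. There are three cases.

*Case 1: $q\ne0$.* Choose $N$ with $3a_N<\|q\|$, and put $h_N=\max\{\psi_N(\xi),\|z\|_\infty\}$ on $V$. Lemma 3(iii) and the subdifferential formula for a maximum give the following implication for small $U\in V$:

$(*)$ If some subgradient of $h_N$ at $U$ has a $\xi$-component of norm greater than $2a_N$, then $h(U)=h_N(U)$.

Let $p'$ be the projection of $p$ onto $\partial h_N(0)$, and let $U=\lambda(p-p')$ with $\lambda>0$ small. Since $h_N$ is the support function of $\partial h_N(0)$, we have $p'\in\partial h_N(U)$ and $h_N(U)=\langle p',U\rangle$. Therefore
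$$\|p-p'\|\,\|U\|=\langle p,U\rangle-h_N(U)\le h(U)-h_N(U)\le a_N\|U\|.$$
This gives $\|p-p'\|\le a_N$, so $(*)$ applies to $p'$. The same display now gives $p=p'$.

Thus $h_N-\langle p,\cdot\rangle$ is a polyhedral gap function and satisfies (S). At each of its zeros, $p$ is a subgradient of $h_N$. By $(*)$, the larger function $h-\langle p,\cdot\rangle$ has the same zeros near $0$, so it satisfies (S) too.

If $q=0$, then $\langle r,z\rangle\le\|z\|_\infty$ on $V'$. This leaves two cases.

*Case 2: $q=0$ and $\langle r,z\rangle\le\theta\|z\|_\infty$ on $V'$, with $0\le\theta<1$.* Then $h-\langle p,\cdot\rangle\ge(1-\theta)h$, and the zero set is $W\times\{0\}$. Lemmas 3(ii) and 2(ii) give (Q).

*Case 3: $q=0$ and $\langle r,z_0\rangle=\|z_0\|_\infty=1$ for some $z_0\in V'$.* The gap function is
$$g(\xi,z)=(\psi(\xi)-\|z\|_\infty)_++(\|z\|_\infty-\langle r,z\rangle).$$
The second summand is polyhedral and vanishes on a convex cone $K\ni z_0$. By Hoffman's bound, $z'=P_K(z)$ satisfies $\|z-z'\|=O(g(\xi,z))$. The point
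$$\big(\xi,\ z'+(\psi(\xi)-\|z'\|_\infty)_+\,z_0\big)$$
is a zero of $g$ at distance $O(g(\xi,z))$ from $(\xi,z)$. So (S) holds, and (i) is proved.

(ii) Let $J=\sigma_C$, where
$$C=\{(\xi,\zeta):\|\xi\|_\infty\le1,\ \psi(\xi)-3\le\zeta\le3-\psi(-\xi)\}.$$
Since $\psi\le2$ on the square, $C$ is a symmetric convex body. Its bottom face is not a polygon, so $J$ is a non-polyhedral norm. As $A$ is invertible, it suffices to verify (Q) for the gap functions of $\iota_C$.

The body $C$ is polyhedral near every point except $\pm(0,0,3)$. By symmetry, consider $(0,0,-3)$. The normals there are $\tau(q,-1)$ with $\tau\ge0$ and $q\in\partial\psi(0)$. For $\tau=0$, the gap function is an indicator function and satisfies (S).

For $\tau>0$, let $(\xi,\zeta)$ denote the displacement from this point. Put $z=\zeta-\langle q,\xi\rangle$ and $\psi^q=\psi-\langle q,\cdot\rangle$. Near $0$, the gap function equals $\tau z$ if $z\ge\psi^q(\xi)$, and $+\infty$ otherwise. It is at least $\tau\max\{\psi^q(\xi),|z|\}$, and its zero set is $\{\psi^q=0\}\times\{0\}$. The proof of (i) with $n=2$ shows that $\psi^q$ satisfies (Q), so Lemma 2(ii) applies.

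Termination follows as in Subsection 2.3. □

*Remark 3* For $A=I$, Theorem 1 shows that some state in each example really needs two steps. By Corollary 1, the dimensions $2$ in (i) and $3$ in (ii) are the smallest possible. By Theorem 4, no function as in (i) can be a norm.

### 2.8 Monotone Operators

Let $A=I$, and replace $\partial J$ by a maximal monotone operator $M$ on $\mathbb R^m$. The subproblem becomes $0\in M(x)+x-\bar b^k$. Put $R=I-(I+M)^{-1}$. Every $d\in\mathbb R^m$ equals $b+y$ for exactly one pair with $y\in M(b)$, and (3) holds with $G(u)=R(d+u)-R(d)$. Definition 1 applies with $Z$ the fixed point set of $G$.

**Theorem 6** *Suppose that, for almost every $d$, the residuals $\|G^k(u)-G^{k+1}(u)\|$ of all sufficiently small errors $u$ decay faster than every geometric sequence. Then $M$ is the subdifferential of a closed proper convex function. In particular, this conclusion holds if all states are forgetting.*

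The proof uses a topological stable manifold argument of Perron type; compare [16].

*Proof* Fix such a $d$ at which $R$ is differentiable, and put $L=R'(d)$. We claim that $L$ is an orthogonal projection.

Firm nonexpansiveness gives $\|Lu\|^2+\|u-Lu\|^2\le\|u\|^2$. A linear nonexpansive map has the same fixed vectors as its transpose. Applying this to $L$ and $I-L$, we obtain an orthogonal, $L$-invariant decomposition
$$\mathbb R^m=E_0\oplus E\oplus E_1,\qquad E_0=\ker L,\quad E_1=\ker(I-L).$$
Suppose that $E\ne\{0\}$. For some $\gamma\in(0,1/6]$,
$$3\gamma\|e\|\le\|Le\|\le(1-3\gamma)\|e\|\quad\text{for }e\in E.$$

Write $u=(u_0,u_E,u_1)$, and let $|u|$ be the largest of the three component norms. Work in a ball about $0$ on which $|G(u)-Lu|\le\gamma|u|$. This ball is invariant under $G$. Within it, put
$$K_1=\{u\ne0:|u|=\|u_1\|\},\qquad K_E=\{u\ne0:|u|=\|u_E\|\}.$$
For $u'=G(u)$, the preceding bounds give two implications.

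- If $u\in K_1$, then $u'\in K_1$ and $\|u_1'-u_1\|\le\gamma\|u_1\|$.
- If $u\in K_E$, then $u'\in K_E\cup K_1$ and $2\gamma\|u_E\|\le\|u_E'\|\le(1-2\gamma)\|u_E\|$.

Fix an arbitrarily small $e\in E\setminus\{0\}$ and the disc
$$\Delta=\{(0,e,z):z\in E_1,\ \|z\|\le\|e\|\}\subset K_E.$$
Its boundary lies in $K_1$. On this boundary, the maps $z\mapsto(G^k(0,e,z))_1$ for consecutive $k$ are linearly homotopic in $E_1\setminus\{0\}$. They all have degree one, so the $N$th map has a zero in $\Delta$. The orbit of that zero avoids $K_1$ through time $N$. If $E_1=\{0\}$, the same holds for the single point of $\Delta$, because $K_1$ is empty.

This orbit therefore stays in $K_E$ through time $N$, and
$$\|G^k(u)-G^{k+1}(u)\|\ge(2\gamma)^{k+1}\|e\|\quad\text{for }k\le N.$$
By compactness of $\Delta$, some $u\in\Delta$ satisfies this for all $k$. That contradicts the hypothesis and proves the claim.

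By Rademacher's theorem, the Lipschitz map $(I+M)^{-1}=I-R$ has a symmetric derivative almost everywhere. It is thus a gradient. Being monotone and nonexpansive, it is a proximal map by Moreau's theorem. Hence $M$ is a subdifferential. □

## 3 Conclusions

For finite convex objectives with solvable subproblems, the uniqueness statement of [1] is correct for one-step forgetting, once it is read as a statement about the value function. With any finite number of steps, it remains correct for semialgebraic objectives, and for norms if all matrices with two rows are tested. For general convex functions it fails at two steps, although forgetting still forces countably many affine pieces. That necessary condition is not sufficient, by Corollary 1, and we do not have an intrinsic description of all functions with memory two.
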